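# The Optimal Value of Bayesian Optimization over Permutation Spaces with the Mallows Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Many design problems require searching the permutations of $d$ objects with few evaluations of a costly objective. A standard model for such an objective is a Gaussian process with the Mallows kernel $e^{-l\,n_d}$, where $n_d$ is the Kendall distance. We determine the best expected value $V(T)$ that any adaptive algorithm can reach with $T$ noise-free evaluations under this prior. For every $T\ge d$ and every known correlation length $L=(1-e^{-2l})^{-1}\le d^2$, we give a formula for $V(T)$ up to absolute constants. For superpolynomial budgets up to $e^d$, the formula has the exact leading constant, except in the window where $V(T)$ is of order $\sqrt d$. For example, $V(T)\sim\sqrt{2L\log T}$ when $l$ is fixed and $\log d\ll\log T\ll d$. It follows that a simple algorithm with at most $d$ evaluations is within a constant factor of every algorithm with a fixed polynomial budget. If $ld^2\to\infty$, every algorithm has linear Bayesian regret at polynomial horizons. The main tool is an inequality between Shannon and von Neumann entropies that limits how many permutations $T$ evaluations can help to predict.

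## 1 Introduction

Placing circuit blocks, scheduling jobs and routing tools are all searches over permutations, and scoring one candidate often requires a long simulation. Bayesian optimization (BO) treats the objective as a sample from a Gaussian process (GP) and uses the posterior to choose what to evaluate. Its success is measured by the quality of the permutation found within a given budget.

Deshwal et al. (2022) introduced two BO algorithms for this setting. BOPS-T combines the Kendall kernel with Thompson sampling, and has Bayesian regret $O(d^{3/2}\sqrt T)$ up to logarithms when its inner optimization is exact. BOPS-H combines the more expressive Mallows kernel with expected improvement. BOPS-H did better on all of their benchmarks, but its analysis was left open. A more basic question comes first: how much can *any* algorithm achieve under the Mallows model?

The difficulty is that a GP extrapolates. Evaluations can jointly predict the objective at permutations far from each of them, and an adaptive algorithm can steer towards regions that already look good. We quantify both effects. The answer is that $T$ evaluations can learn interactions among pairwise comparisons up to an explicit order $p$, which is about $\log T/\log d$ for moderate budgets. This makes a region of Kendall radius about $pL$ predictable, and no algorithm does essentially better than to return the best point of such a region.

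**Contributions.** We assume noise-free evaluations and a known correlation length $L\le d^2$.

- We determine $V(T)$ up to absolute constants for all $T\ge d$. We obtain the leading constant when $T$ is superpolynomial, $T\le e^d$, and $V(T)/\sqrt d$ tends to $0$ or $\infty$ (Theorem 1).
- We give a polynomial-time algorithm that makes at most $d$ evaluations. It is within a factor $C_k$ of the best algorithm with $d^k$ evaluations (Corollary 1).
- We show that no algorithm has a Bayesian regret bound $\mathrm{poly}(d)\,T^{1-\gamma}$, with $\gamma>0$ fixed, when $ld^2\to\infty$ (Corollary 1). In this range the guarantee for BOPS-T has no analogue for BOPS-H.
- We show that the best value evaluated by Thompson sampling is at most $(1+o(1))\sqrt{2\log T}$ in expectation, as for random search, when $L\le d\le T$ and $\log T=d^{o(1)}$ (Theorem 2).

## 2 Problem Formulation

Let $\mathcal S_d$ be the symmetric group, with $d\ge2$. The inversion set of $\pi$ is $\mathrm{Inv}(\pi)=\{(i,j):i<j,\ \pi(i)>\pi(j)\}$. The Kendall distance is $n_d(\pi,\pi')=|\mathrm{Inv}(\pi)\,\triangle\,\mathrm{Inv}(\pi')|$. The objective $f$ is a centered GP with
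$$\mathbb E f(\pi)f(\pi')=\rho^{\,n_d(\pi,\pi')},\qquad \rho=e^{-l}\in(0,1).$$
Since $f$ and $-f$ have the same law, we consider maximization.

An algorithm knows $l$, observes $f$ at adaptively chosen $\pi_1,\dots,\pi_T$, and returns a permutation $\hat\pi$ that need not have been evaluated. It may use randomness and unlimited computation. Define
$$V(T)=\sup_{\text{algorithms}}\mathbb E f(\hat\pi),\qquad \mathrm{OPT}=\mathbb E\max_\pi f(\pi).$$
Upper bounds on $V(T)$ also hold under independent observation noise, which an algorithm could add for itself.

**Parameters.** Logarithms are natural. Put
$$L=\frac1{1-\rho^2},\qquad m=\min\{L,d\},\qquad \beta=\frac{dm}{L}=\min\Big\{d,\frac{d^2}L\Big\}.$$
For small $l$ we have $L\approx 1/(2l)$. **Throughout, $L\le d^2$ and $T\ge d$.** At $L=d^2$ all values of $f$ already have correlation bounded away from zero. The budget enters through
$$Q=eL+\frac d{\log T},\qquad p=\frac{\log T}{\log Q},\qquad y=\frac{pm}d .$$
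Since $e<Q\le d^4$, we have $1/4\le p\le\log T$. Our formula for the optimal value uses
$$\Psi=\min\big\{\max\{d\,\psi(y),\ \log T\},\ d\,\psi(\beta)\big\},\qquad \psi(x)=(1+x)\log(1+x)-x\log x .\tag{2.1}$$
The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants, unless a subscript shows a dependence.

**Elementary estimates.** The function $\psi$ is increasing and concave, with $\psi(0)=0$. Let $\varphi(x)=x\log(e^2/x)$. Both $\varphi(x)$ and $\varphi(x)/\sqrt x$ increase on $(0,1]$, and
$$x\log\frac ex\le\psi(x)\le\varphi(x)\quad(x\le1),\qquad \log(ex)\le\psi(x)\le\log(e(1+x))\quad(x>0).\tag{2.2}$$
For integers $r\ge0$ we have $\rho^{2r}\le e^{-r/L}$ and
$$\tfrac12\min\{1,r/L\}\le1-\rho^{2r}\le r/L.\tag{2.3}$$

The *Lehmer code* of $\pi$ has $i$th entry $|\{j>i:\pi(i)>\pi(j)\}|$. It is a bijection from $\mathcal S_d$ to $\prod_i\{0,\dots,d-i\}$, and its entries sum to $|\mathrm{Inv}(\pi)|$. The size $B(r)$ of a Kendall ball of radius $r$ does not depend on its center. Counting codes gives, for real $r\ge0$ and integers $1\le s\le d$,
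$$B(r)\le\binom{d+\lfloor r\rfloor}{d}\le e^{d\psi(r/d)},\qquad B(d(s-1))\ge s!\,s^{d-s}\ge(s/e)^d.\tag{2.4}$$

## 3 Related Work

**BO and kernels on permutations.** Jiao and Vert (2015) proved that the Kendall and Mallows kernels are positive definite. Mania et al. (2018) gave a finite feature map for the Mallows kernel and proved its universality. Oh et al. (2022) bounded the regret of batch BO with the position kernel, and Xie and Chen (2025) built cheaper kernels from sorting algorithms. We know of no earlier matching bounds on $V(T)$ for the Mallows prior.

**Regret bounds for GP optimization.** Information-gain bounds (Srinivas et al. 2010; Russo and Van Roy 2014) become informative once the information gain is well below $T$. Ma and Scarlett (2026) prove a general lower bound of this type for worst-case functions of bounded RKHS norm, which differ from prior samples. Grünewälder et al. (2010) study Bayesian simple regret over classes of Hölder kernels.

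The closest work is by Wüthrich, Schölkopf and Krause (2021). For any centered GP on $N$ points, their policies reach $(1-o(1))\,\mathrm{OPT}\sqrt{\log T/\log N}$, and this is tight for independent values. The guarantee never exceeds $\sqrt{2\log T}$. Theorem 1 determines how much more the Mallows correlations allow, which can be a factor of order $\sqrt{d/\log d}$.

**Optimization of random landscapes.** Wu et al. (2023) observed experimentally that local BO on Euclidean GP samples matches enormous grid searches. Corollary 2 makes a comparison of this kind exact. Algorithmic thresholds are known for the continuous random energy model (Addario-Berry and Maillard 2020) and for stable algorithms on spin glasses (Huang and Sellke 2021).

**Sources of our techniques.** Lemma 1 adapts the chaining method of Dudley (1967), whose sequential versions were developed by Rakhlin, Sridharan and Tewari (2015). Lemma 2 resembles a converse to quantum source coding (Schumacher 1995), and its induction step is an inequality of King (2003). The use of Gilbert–Moore codes for sorting goes back to Fredman (1976). Random designs for BO are studied by Salgia, Vakili and Zhao (2023). The binomial distribution of interaction orders for Hamming kernels is known; see Ahadi and Paynabar (2026).

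## 4 BO Algorithms for the Mallows Prior

We describe two algorithms, each of which chooses its evaluations in advance. PROBE is cheap and learns only first-order effects. FIT learns higher-order interactions, and we make no claim about its running time.

**Surrogate model.** Let $v_0=(1,0)$ and $v_1=(\rho,L^{-1/2})$. These are unit vectors with inner product $\rho$. In weight-space form,
$$f(\pi)=\langle g,\Phi(\pi)\rangle,\qquad \Phi(\pi)=\bigotimes_{i<j}v_{\mathbf 1[\pi(i)>\pi(j)]},\qquad g\sim N(0,I).$$
The coordinates of $\Phi$ are indexed by sets $U$ of pairs, and
$$\Phi_U(\pi)^2=L^{-|U|}(1-1/L)^{|\mathrm{Inv}(\pi)|-|U|}\,\mathbf 1[U\subseteq\mathrm{Inv}(\pi)].\tag{4.1}$$

### 4.1 PROBE Algorithm

**Design and decision rule.** Let $w=\lceil L/(2d)\rceil$, and let $J$ be the set of odd integers in $[1,d-w]$. Its size $n$ satisfies $d/5\le n\le d/2$. Put $R=\min\{n,\lfloor L\rfloor\}$, so that $m/5\le R\le m$. For $I\subseteq J$, let $\pi_I$ have Lehmer code $w\mathbf 1_I$.

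> **Algorithm 1: PROBE**
> 1. Evaluate $f(\mathrm{id})$ and $f(\pi_{\{i\}})$ for all $i\in J$.
> 2. Compute $Z_i=\big(f(\pi_{\{i\}})-\rho^wf(\mathrm{id})\big)/\sqrt{1-\rho^{2w}}$.
> 3. Split $J$ into $R$ fixed groups of size at least $\lfloor n/R\rfloor$.
> 4. From each group, put the index with the largest $Z_i$ into $I$ if that $Z_i$ is positive. Return $\pi_I$.

**Proposition 1.** *PROBE uses at most $d$ evaluations and polynomial time, and $\mathbb Ef(\pi_I)\gtrsim\sqrt{d\,\psi(m/d)}$.*

**Proof.** The sets $\mathrm{Inv}(\pi_{\{i\}})=\{(i,i+1),\dots,(i,i+w)\}$ are disjoint. Computing covariances shows that $f(\mathrm{id})$ and the $Z_i$ are independent standard Gaussians. For each fixed $I$, the posterior mean at $\pi_I$ is therefore $\rho^{w|I|}f(\mathrm{id})+\sum_i\kappa_iZ_i$, where
$$\kappa_i=\rho^{\,w|I|+w-2a_i}\,\frac{1-\rho^{2a_i}}{\sqrt{1-\rho^{2w}}},\qquad a_i=|\mathrm{Inv}(\pi_I)\cap\mathrm{Inv}(\pi_{\{i\}})|.$$
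For $i\notin I$ we have $a_i=0$, so $\kappa_i=0$.

Let $i\in I$, and let $j\in(i,i+w]$ be even. The code of $j$ is zero, so $\pi_I(j)$ is among the $w$ smallest of the values $\pi_I(j')$ with $j'>i$. Hence $(i,j)$ is an inversion, and $a_i\ge\lceil w/2\rceil$. It follows that $1-\rho^{2a_i}\ge(1-\rho^{2w})/2$.

For $|I|\le R$, the exponent $w|I|+w-2a_i$ is at most $L-1$. Indeed, it equals $|I|-1$ when $w=1$. When $w\ge2$ we have $L>2d$ and $w\le L/d$, so it is at most $L/2$. Now $\rho^{L-1}\ge e^{-1/2}$, and (2.3) gives $1-\rho^{2w}\ge1/(4m)$. Thus $\kappa_i\gtrsim m^{-1/2}$ for $i\in I$.

The selected set is independent of $f(\mathrm{id})$, so the first term of the posterior mean has expectation zero. The positive part of the maximum of $k$ independent standard Gaussians has mean $\gtrsim\sqrt{\log(ek)}$. Therefore
$$\mathbb Ef(\pi_I)\gtrsim Rm^{-1/2}\sqrt{\log(e\lfloor n/R\rfloor)}\gtrsim\sqrt{m\log(ed/m)}\asymp\sqrt{d\,\psi(m/d)}.\qquad\square$$

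### 4.2 FIT Algorithm

**Design and decision rule.** FIT takes a search region $\mathcal A\subseteq\mathcal S_d$. Posterior variances do not depend on the observed values, so its first step needs no evaluations.

> **Algorithm 2: FIT**
> 1. Choose $T$ points of $\mathcal A$, with repetition allowed, that minimize the average posterior variance over $\mathcal A$.
> 2. Evaluate them and return a maximizer of the posterior mean over $\mathcal A$.

Let $G(M)$ be the expected maximum of $M$ independent standard Gaussians. Recall that $G(M)\gtrsim\sqrt{\log M}$ and $G(M)\sim\sqrt{2\log M}$.

**Proposition 2.** *Let $0<\varepsilon\le1/4$, $p'\ge4/\varepsilon^3$, $D=(1+\varepsilon)p'$ and $r=2L\log(1/\varepsilon)$. Suppose that each member of $\mathcal A$ has at most $p'L$ inversions, all lying in one fixed set of $n$ pairs. Suppose also that*
$$D\log\big(e\max\{1,n/D\}\big)+\log(4/\varepsilon)\le\log T.\tag{4.2}$$
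*Then FIT has expected value at least $\sqrt{1-3\varepsilon}\,G(M)$, for an integer $M\ge1$ with*
$$\log M\ge\log|\mathcal A|-d\,\psi(r/d)-\log2.$$

**Proof.** Work in $L^2$ of the uniform measure on $\mathcal A$. Let $\mathcal H$ be the span of the functions $\Phi_U$ with $|U|\le D$. Its dimension $k$ is at most $(e\max\{1,n/D\})^D\le\varepsilon T/4$. By (4.1) and Chebyshev's inequality,
$$\mathbb E\,\mathrm{dist}(f,\mathcal H)^2\le\max_{\pi\in\mathcal A}\Pr\big[\mathrm{Bin}(|\mathrm{Inv}(\pi)|,1/L)>D\big]\le\frac1{\varepsilon^2p'}\le\frac\varepsilon4.$$

Take an orthonormal basis $\chi_1,\dots,\chi_k$ of $\mathcal H$ and independent uniform points $\pi_1,\dots,\pi_T\in\mathcal A$. Given $f$, the average $T^{-1}\sum_tf(\pi_t)\chi_j(\pi_t)$ is an unbiased estimate of $\langle f,\chi_j\rangle$. Its mean squared error, averaged over $f$, is at most $1/T$, because $\mathbb Ef(\pi)^2=1$. The resulting estimate of $f$ has expected squared error at most $\varepsilon/4+k/T\le\varepsilon/2$.

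The posterior mean $\mu$ does at least as well. So the design of FIT has average posterior variance at most $\varepsilon/2$, and at least half of $\mathcal A$ has posterior variance at most $\varepsilon$. From this half, greedily choose $M\ge|\mathcal A|/(2B(r))$ points at pairwise distances above $r$. Their prior correlations are at most $\varepsilon$. For any two of them, the law of total variance gives
$$\mathrm{Var}\big(\mu(\pi)-\mu(\pi')\big)\ge2-2\varepsilon-4\varepsilon.$$
The Sudakov–Fernique inequality says that increasing the increment variances of a centered Gaussian vector cannot decrease its expected maximum. Compare $\mu$ with $M$ independent $N(0,1-3\varepsilon)$ variables. $\square$

**Search regions.** We use two families that satisfy the inversion hypothesis.

- The *swap region* consists of all products of exactly $R=\lfloor p'L\rfloor$ of the $n=\lfloor d/2\rfloor$ transpositions $(1\,2),(3\,4),\dots$. For $R\le n$, it has $\log|\mathcal A|\ge R\log(n/R)$.
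- The *block region* consists of all permutations that preserve consecutive blocks of size $w=\min\{d,1+\lfloor p'L/d\rfloor\}$, where the last block may be shorter. Here $n\le d(w-1)/2\le p'L$. The bound $s!\ge(s/e)^s$ gives $\log|\mathcal A|\ge d\log w-2d$.

## 5 Theoretical Analysis of the Optimal Value

**Theorem 1.** *Let $d\ge2$, $L\le d^2$ and $T\ge d$, and let $\Psi$ be given by (2.1).*

*(a) $V(T)\asymp\sqrt\Psi$.*

*(b) Consider any sequence of parameters with $d\to\infty$, $\log T/\log d\to\infty$ and $T\le e^d$. If $\Psi/d\to0$ or $\Psi/d\to\infty$, then*
$$V(T)=(1+o(1))\sqrt{2\Psi}.$$

*(c) $\mathrm{OPT}\asymp\sqrt{d\,\psi(\beta)}$, and $\mathrm{OPT}=(1+o(1))\sqrt{2d\log\beta}$ when $\beta\to\infty$.*

The proof has four steps. We reduce adaptive algorithms to a counting problem (§5.1), solve it by an entropy argument (§5.2), deduce the upper bounds (§5.3), and match them (§5.4).

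### 5.1 From Adaptive Algorithms to Counting

Condition on the algorithm's internal randomness. Let $\mathcal F_t$ be the history after $t$ evaluations, and let $P_t$ project onto the span of $\Phi(\pi_1),\dots,\Phi(\pi_t)$. Let $\omega_t$ be the unit vector added to this span by Gram–Schmidt, and put $\xi_t=\langle g,\omega_t\rangle$. If the span does not grow, set $\omega_t=0$ and let $\xi_t$ be a fresh standard Gaussian, included in $\mathcal F_t$.

By induction, the law of $g$ given $\mathcal F_t$ is $N(P_tg,I-P_t)$. Thus $\omega_t$ and $P_t$ are $\mathcal F_{t-1}$-measurable, $\xi_t$ is standard Gaussian given $\mathcal F_{t-1}$, and the posterior mean is
$$\mu_t(\pi)=\sum_{s\le t}\xi_s\langle\omega_s,\Phi(\pi)\rangle.$$
The algorithm's expected value is at most $\mathbb E\max_\pi\mu_T(\pi)$.

The variance that the evaluations explain at $\pi$ is $\|P_T\Phi(\pi)\|^2$. We count the permutations where it can be appreciable:
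$$N(\varepsilon)=\max_{P}\big|\{\pi:\|P\Phi(\pi)\|\ge\varepsilon\}\big|,\qquad \bar N(\varepsilon)=\frac{N(\varepsilon)}{|\{\pi:\|\Phi(\pi)-\Phi(\mathrm{id})\|<\varepsilon/4\}|}.$$
Here $P$ ranges over orthogonal projections of rank at most $T$.

**Lemma 1.** *For $0<\varepsilon\le1$ and $\varepsilon_j=2^{-j}\varepsilon$,*
$$V(T)\le\sqrt{2\log(1+\bar N(\varepsilon))}+21\sum_{j\ge0}\varepsilon_j\sqrt{\log(1+\bar N(\varepsilon_j))}.$$

**Proof.** We first prove a maximal inequality. Consider a fixed finite family of random vectors $b_i\in\mathbb R^T$ whose $t$th coordinates are $\mathcal F_{t-1}$-measurable. Suppose that, almost surely, all have norm at most $s$ and at most $n$ are nonzero.

The variable $Y_i=\exp(\lambda\langle b_i,\xi\rangle-\lambda^2\|b_i\|^2/2)$ has mean one, and equals one when $b_i=0$. Hence $\mathbb E[Y_i\mathbf 1_{b_i\ne0}]=\Pr[b_i\ne0]$. Summing over $i$ gives $\mathbb E\exp(\lambda\max_i\langle b_i,\xi\rangle_+)\le(1+n)e^{\lambda^2s^2/2}$ for $\lambda>0$. Jensen's inequality and optimization over $\lambda$ yield
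$$\mathbb E\max_i\langle b_i,\xi\rangle_+\le s\sqrt{2\log(1+n)}.\tag{5.1}$$

Fix maximal $\varepsilon_j$-separated sets $\mathcal N_j\subseteq\mathcal S_d$ for the metric $\|\Phi(\pi)-\Phi(\pi')\|$. Let $\pi^j\in\mathcal N_j$ be nearest to $\pi$. Define vectors in $\mathbb R^T$ by
$$a_t(\pi)=\langle\omega_t,\Phi(\pi)\rangle,\qquad a^j_t(\pi)=a_t(\pi)\,\mathbf 1\big[\|P_t\Phi(\pi)\|\ge6\varepsilon_j\big].$$
The discarded coordinates form an initial segment of norm below $6\varepsilon_j$. So $\|a^j(\pi^j)-a(\pi)\|\le7\varepsilon_j$, and
$$\mu_T(\pi)=\langle a^0(\pi^0),\xi\rangle+\sum_{j\ge0}\big\langle a^{j+1}(\pi^{j+1})-a^j(\pi^j),\,\xi\big\rangle .$$

The $j$th difference is indexed by the pair $(\pi^j,\pi^{j+1})$ and has norm at most $10.5\,\varepsilon_j$. If it is nonzero, one of these two points has $\|P_T\Phi\|\ge3\varepsilon_j$, so both have $\|P_T\Phi\|\ge1.5\,\varepsilon_j$. Open balls of radius $\varepsilon_j/4$ around such points lie in $\{\|P_T\Phi\|\ge\varepsilon_j\}$. They all have the same size and are disjoint within either net.

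Therefore at most $\bar N(\varepsilon_j)^2$ of the $j$th differences are nonzero. Likewise, at most $\bar N(\varepsilon)$ of the vectors $a^0(\pi^0)$ are nonzero, and each has norm at most one. Apply (5.1) to each level. $\square$

### 5.2 Counting the Predictable Permutations

Fix $0<\varepsilon\le1$ and a projection $P$ that attains $N(\varepsilon)$. Let $X$ be uniform on $\{\pi:\|P\Phi(\pi)\|\ge\varepsilon\}$, so that its Shannon entropy is $H(X)=\log N(\varepsilon)$.

We reveal $X$ through a *comparison tree*. Each internal node $\tau$ asks which pairs in some set are inversions of $X$. No pair is asked about twice along a path, and each leaf determines $X$. The children of $\tau$ are the answers $b$ that have positive conditional probability $\theta_b$. We require the numbers of children along each path to sum to at most $d^2$.

Let $v_b$ be the tensor product of the vectors $v_0,v_1$ specified by the answer $b$, and put
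$$\sigma_\tau=\sum_b\theta_b\,v_bv_b^{\top}.$$
This matrix is positive semidefinite with trace one. Its von Neumann entropy is $S(\sigma_\tau)=-\mathrm{Tr}\,\sigma_\tau\log\sigma_\tau$. Below, sums and products over $\tau$ run over the internal nodes on the path of $X$.

**Lemma 2.** *For every comparison tree and every $0<\alpha\le1$,*
$$\mathbb E\sum_\tau S(\sigma_\tau)\le\Lambda:=e^{\alpha}\Big(\log T+\Big(2+\frac{6\log d}\alpha\Big)\log\frac1\varepsilon\Big)+2.$$

**Proof.** Let $s=\alpha/(3\log d)$ and $q=1+s$, and write $\|\cdot\|_q$ for the Schatten norm. For positive semidefinite $W_b$ with $\|W_b\|_q\le1$, King's inequality gives
$$\Big\|\sum_b\theta_b\,v_bv_b^\top\otimes W_b\Big\|_q\le\|\sigma_\tau\|_q.\tag{5.2}$$
We recall its proof. The matrix $\Gamma_{bb'}=\sqrt{\theta_b\theta_{b'}}\langle v_b,v_{b'}\rangle$ has the same nonzero spectrum as $\sigma_\tau$. The operator in (5.2) has the same nonzero spectrum as $(\Gamma^{1/2}\otimes I)(\bigoplus_bW_b)(\Gamma^{1/2}\otimes I)$. The inequality of Lieb and Thirring (1976) states that $\mathrm{Tr}(A^{1/2}BA^{1/2})^q\le\mathrm{Tr}(A^qB^q)$ for $A,B\succeq0$ and $q\ge1$. It bounds the $q$th power of the left side of (5.2) by $\sum_b(\Gamma^q)_{bb}\mathrm{Tr}\,W_b^q\le\mathrm{Tr}\,\Gamma^q$.

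Attach to each node an operator on the tensor factors that its proper ancestors have not asked about. At a leaf, take the rank-one projection onto the product of the remaining factors of $\Phi(X)$. At an internal node, with $W_b$ the operator at child $b$, take
$$W_\tau=\|\sigma_\tau\|_q^{-1}\sum_b\theta_b\,v_bv_b^\top\otimes W_b.$$
By (5.2) and induction, each of these operators has $q$-norm at most one. The operator at the root is
$$W=\mathbb E\Big[\Phi(X)\Phi(X)^\top\prod_\tau\|\sigma_\tau\|_q^{-1}\Big].$$
Hölder's inequality for Schatten norms gives
$$\varepsilon^2\,\mathbb E\prod_\tau\|\sigma_\tau\|_q^{-1}\le\mathrm{Tr}(PW)\le\|P\|_{q/s}\le T^{s/q}.$$
By Jensen's inequality, $\mathbb E\sum_\tau(-\log\|\sigma_\tau\|_q)\le(s/q)\log T+2\log(1/\varepsilon)$.

Summing over the nonzero eigenvalues $\lambda$ of $\sigma_\tau$, we have
$$-\log\|\sigma_\tau\|_q\ge\frac1q\sum_\lambda\lambda(1-\lambda^s)\ge\frac sq\sum_\lambda\lambda^{1+s}\log\frac1\lambda.$$
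If $\lambda\ge d^{-3}$, then $\lambda^s\ge e^{-\alpha}$. A path has at most $d^2$ nonzero eigenvalues, so those below $d^{-3}$ contribute at most $3(\log d)/d\le2$ to $\sum_\tau S(\sigma_\tau)$. The claim follows, since $q/s=1+3(\log d)/\alpha$. $\square$

We apply Lemma 2 to two versions of insertion sort. The first gives the right bound when few objects can be displaced, and the second when most can.

**Lemma 3.** *With $\Lambda$ as in Lemma 2,*
$$(1-2\varphi(z))\log N(\varepsilon)\le L\Lambda\,\frac{\log(e^2/z)}{\log(eL/z)}+2d\,\varphi(z)\qquad(0<z\le1/16),\tag{5.3}$$
$$\log N(\varepsilon)\le d\log(Lz)+7d+\frac{8\Lambda}{\varphi(z)}\qquad(1/L\le z\le1).\tag{5.4}$$

**Proof of (5.3).** Insert the objects in the order $1,\dots,d$. Given the relative order of the earlier objects, object $i$ occupies one of $i$ slots. Gilbert and Moore (1959) showed that a random element of a finite ordered set, with entropy $H$, can be identified by threshold questions whose expected number is at most $H/\log2+2$.

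A threshold question about the slot is one comparison with an earlier object. We omit questions whose answers are already determined. This gives a binary comparison tree whose expected depth, by the chain rule, is at most $2H(X)+2d$.

For $u=\lambda(1-\lambda)\in(0,1/4]$, let $h(u)$ be the entropy of $(\lambda,1-\lambda)$. Then
$$\frac{h(u)}u=\frac{\log(1/\lambda)}{1-\lambda}+\frac{\log(1/(1-\lambda))}{\lambda}=\int_0^1\frac{2-t}{1-t+t^2u}\,dt,$$
so $h(u)/u$ is decreasing. Subtract $\log(1/u)$ from the middle expression and use $1-x\le\log(1/x)\le(1-x)/x$. The result lies in $[1,2]$, so
$$u\log(e/u)\le h(u)\le\varphi(u).\tag{5.5}$$

At a node with answer probabilities $\theta$ and $1-\theta$, put $u=\theta(1-\theta)$. The answer has entropy $h(u)$. Since $\det\sigma_\tau=u/L$, we have $S(\sigma_\tau)=h(u/L)$. We claim that
$$h(u)\le\kappa\,h(u/L)+\varphi(z),\qquad\kappa=L\,\frac{\log(e^2/z)}{\log(eL/z)}.$$

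- If $u\le z$, then $h(u)\le\varphi(z)$.
- If $L\le e$, then $h(u)\le L\,h(u/L)\le\kappa\,h(u/L)$.
- If $u>z$ and $L>e$, then (5.5) gives $h(u)/h(u/L)\le L\log(e^2/u)/\log(eL/u)$. This bound decreases in $u$, so it is at most $\kappa$.

Sum along the path and take expectations. The chain rule and Lemma 2 give $H(X)\le\kappa\Lambda+2\varphi(z)(H(X)+d)$, which is (5.3).

**Proof of (5.4).** Now use one node for each object $i\ge2$, which compares it with all earlier objects at once. The answer is its slot $Y$, and slots $b,b'$ satisfy $\langle v_b,v_{b'}\rangle=\rho^{|b-b'|}$. Write $\sigma=\sigma_\tau$ and $S=S(\sigma)$. By the chain rule and Lemma 2, it suffices to show at each node that
$$H(Y)\le\log(Lz)+7+8S/\varphi(z).\tag{5.6}$$

First, any law $\theta'$ on the slots, with associated matrix $\sigma'$, satisfies
$$H(\theta')\le S(\sigma')+\log(4L).\tag{5.7}$$
To see this, restrict to the support of $\theta'$. Let $\Theta=\mathrm{diag}(\theta')$ and $K=(\rho^{|b-b'|})$. The matrix $K$ is positive definite, and $\|K\|\le(1+\rho)/(1-\rho)\le4L$. So $\Gamma=\Theta^{1/2}K\Theta^{1/2}\preceq4L\,\Theta$. Operator monotonicity of the logarithm gives $\mathrm{Tr}\,\Gamma\log\Gamma\le\log(4L)+\mathrm{Tr}\,\Gamma\log\Theta$. This is (5.7), because $\Gamma$ has diagonal $\theta'$ and the same nonzero spectrum as $\sigma'$.

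Next, let $1-\gamma$ be the largest eigenvalue of $\sigma$. For an independent copy $Y'$ of $Y$, we have $\mathbb E\rho^{2|Y-Y'|}=\mathrm{Tr}\,\sigma^2\ge1-2\gamma$. By (2.3), some slot $b_0$ satisfies
$$\mathbb E\min\{|Y-b_0|,L\}\le4L\gamma.$$

Put $w=1+L\gamma$ and $F=\{|Y-b_0|>L\}$. Comparison with the law proportional to $e^{-|k|/w}$ shows that every integer-valued $Z$ has $H(Z)\le\log(4w)+\mathbb E|Z|/w$. Apply this to $Y-b_0$ given $F^c$. Given $F$, apply (5.7) together with $\log(4L)\le\log(4w)+L/w$. If $\sigma_F$ is the matrix of the law given $F$, concavity of von Neumann entropy gives $\Pr[F]\,S(\sigma_F)\le S$. Hence
$$H(Y)\le\log2+\log(4w)+\frac{\mathbb E\min\{|Y-b_0|,L\}}w+S\le\log(8w)+4+S.$$

It remains to bound $w$. We have $S\ge\gamma\log(1/\gamma)$ and $S\ge-\log(1-\gamma)\ge\gamma$, so $\varphi(\gamma)\le3S$. If $\gamma\le z$, then $w\le2Lz$. If $\gamma>z$, then $w\le2L\gamma$ and
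$$\log(\gamma/z)\le2\sqrt{\gamma/z}\le2\varphi(\gamma)/\varphi(z)\le6S/\varphi(z).$$
Since $\varphi(z)\le2$ and $\log16+4<7$, both cases give (5.6). $\square$

### 5.3 Upper Bounds in Theorem 1

Taking $\alpha=1$ gives $\Lambda\le C\log(e/\varepsilon)\log T$. If $\log T/\log d\to\infty$ and $\varepsilon$ is fixed, taking $\alpha=\sqrt{\log d/\log T}$ gives $\Lambda=(1+o(1))\log T$.

By (2.3), $\|\Phi(\pi)-\Phi(\pi')\|^2\le2n_d(\pi,\pi')/L$. Let $s=\lceil\varepsilon^2L/(32d)\rceil$, so that $\varepsilon^2L/(32m)\le s\le d$. The denominator of $\bar N(\varepsilon)$ is at least $B(d(s-1))$, and (2.4) gives
$$\log\bar N(\varepsilon)\le\log N(\varepsilon)-d\log(L/m)+Cd\log(e/\varepsilon).\tag{5.8}$$
Since $N(\varepsilon)\le d^d$, we always have
$$\log\bar N(\varepsilon)\le d\log\beta+Cd\log(e/\varepsilon).\tag{5.9}$$

**Sparse case: $L\le d$ and $y\le1$.** Here $d/\log T\le d/p=L/y$, so $Q\le(e+1)L/y$. For $z\le y/16$ this gives $Q\le eL/z$, and so $L/\log(eL/z)\le dy/\log T$. Using (5.3) and $\bar N\le N$, we obtain
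$$\log\bar N(\varepsilon)\le\frac{d\log(e^2/z)}{1-2\varphi(z)}\Big(\frac{y\Lambda}{\log T}+2z\Big).\tag{5.10}$$
With $z=y/16$, the right side is at most $Cd\,\psi(y)\log(e/\varepsilon)$. In this case we also have
$$\log T\le p\log\big((e+1)L/y\big)\le pL\log(e^2/y)=d\,\varphi(y).\tag{5.11}$$

**Dense case: $L>d$ or $y>1$.** Put $y'=4y$, which is at least $1$. We have $\log Q\le4\log(em)$. For $L>d$ this follows from $Q\le d^4$, and otherwise from $Q\le(e+1)L$. Thus $\log T\le(dy'/m)\log(em)$.

Choose $z=\min\{1,\ y'\log(ey')/m\}$, which is at least $1/L$. If $z<1$, then
$$\log(em)\le\log(e^2/z)+2\log(ey')\le2\log(e^2/z)\log(ey'),$$
so $\log T\le2d\,\varphi(z)$. If $z=1$, then $\varphi(z)=2$. In both cases (5.4) and (5.8) give
$$\log\bar N(\varepsilon)\le d\log\big(y'\log(ey')\big)+C(d+\log T)\log(e/\varepsilon).\tag{5.12}$$

**Combining the cases.** Bounds (5.9), (5.10) and (5.12) show that $\log(1+\bar N(\varepsilon))\le C\Psi\log(e/\varepsilon)$ for all parameters. Lemma 1 then gives
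$$V(T)\le\sqrt{2\log(1+\bar N(\varepsilon))}+C\varepsilon\sqrt{\Psi\log(e/\varepsilon)}.\tag{5.13}$$
Taking $\varepsilon=1$ proves the upper bound in (a).

For (b), fix $\varepsilon$. There are two regimes.

- If $\Psi/d\to0$, then $y\to0$, and we are eventually in the sparse case because $p\ge1/4$. By (5.11), $\Psi\sim dy\log(1/y)$. Apply (5.10) with $z=y/\log(1/y)$.
- If $\Psi/d\to\infty$, then $\log T\le d$ forces $y,\beta\to\infty$, and $\Psi\sim d\log\min\{y,\beta\}$. Apply (5.9) and (5.12).

In both regimes $\log(1+\bar N(\varepsilon))\le(1+o(1))\Psi$. Substitute this into (5.13) and then let $\varepsilon\to0$.

For (c), note that $\mathrm{OPT}=V(d!)$, and apply Lemma 1 in the same way using only (5.9).

### 5.4 Lower Bounds in Theorem 1

Fix $0<\varepsilon\le1/4$ and let $r=2L\log(1/\varepsilon)$. By (2.2), $\psi(r/d)\le\log(L/m)+C_\varepsilon$.

**Packing the whole group.** By (2.4), $\mathcal S_d$ contains $M_0$ points at pairwise distances above $r$, with $\log M_0\ge d\log\beta-C_\varepsilon d$. Evaluate as many of them as the budget allows and return the best. Sudakov–Fernique gives
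$$V(T)\ge\sqrt{1-\varepsilon}\;G(\min\{T,M_0\}).\tag{5.14}$$
Taking $T=d!$ and then $\varepsilon\to0$ proves the asymptotic lower bound in (c).

**The block region.** Run FIT with $p'=p/2$. Then $n/D\le L$ and $D\log(eL)\le\frac58\log T$. Since $\log T\ge p$, the hypotheses of Proposition 2 hold once $p\ge C_\varepsilon$. As $wm/L\ge\min\{\beta,y/2\}$, we obtain
$$V(T)\ge\sqrt{1-3\varepsilon}\;G(M),\qquad\log M\ge d\log\min\{y,\beta\}-C_\varepsilon d.\tag{5.15}$$
Because $p\ge y$, this proves the lower bound in (b) when $\Psi/d\to\infty$.

**The swap region.** Suppose instead that $\Psi/d\to0$ in (b), so that $y\to0$ and eventually $m=L$. We have $p\to\infty$, because $Q\le d^4$. Also $L/y=d/p\le Q\log Q$, so $Q\to\infty$ and $\log(d/p)\le(1+o(1))\log Q$.

Take $p'=(1-2\varepsilon)p$, so that $D\le(1-\varepsilon)p$. The left side of (4.2) increases with $D$ and is at most $(1-\varepsilon+o(1))\log T$. So Proposition 2 applies. We have
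$$\log|\mathcal A|\ge(1-2\varepsilon-o(1))\,dy\log\frac1y,\qquad \psi(r/d)\le\sqrt{\frac{2\log(1/\varepsilon)}p}\;\varphi(y)=o\Big(y\log\frac1y\Big).$$
Hence $\log M\ge(1-2\varepsilon-o(1))\Psi$. Letting $\varepsilon\to0$ completes (b).

**All parameters.** Now set $\varepsilon=1/4$ and $x=\min\{y,\beta\}$, and let $K_0$ be a sufficiently large absolute constant. We can write
$$\Psi=\max\big\{d\,\psi(x),\ \min\{\log T,\ d\,\psi(\beta)\}\big\}.$$

We first show that $V(T)^2\gtrsim\min\{\log T,d\,\psi(\beta)\}$. If $\beta\ge K_0$, this follows from (5.14). If $\beta<K_0$, then $m\ge d/K_0$, and Proposition 1 gives $V(T)^2\gtrsim d\gtrsim d\,\psi(\beta)$. Letting $T\to\infty$ completes (c).

We next show that $V(T)^2\gtrsim d\,\psi(x)$. Three cases are immediate.

- If $x\ge K_0$, use (5.15).
- If $p\le K_0$, then $\psi(x)\le K_0\psi(m/d)$ by concavity, and Proposition 1 applies.
- If $x<K_0$ and $m\ge d/K_0^2$, then Proposition 1 gives $V(T)^2\gtrsim d\gtrsim d\,\psi(x)$.

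In the remaining case, $x<K_0$, $p>K_0$ and $m=L<d/K_0^2$. Use the swap region with
$$p'=\min\Big\{\frac p{10},\frac d{K_0L}\Big\}\ge\frac{K_0}{10},\qquad x'=\frac{p'L}d\in\Big[\frac x{K_0^2},\frac1{K_0}\Big].$$
Here $D\le p/8$ and $ed/p\le eQ\log Q\le Q^2$. The first term of (4.2) is therefore at most $(p/8)\log(8Q^2)\le0.6\log T$, so (4.2) holds. For large $K_0$,
$$\log|\mathcal A|\ge\frac{dx'}2\log\frac1{3x'}\ge\frac{d\,\varphi(x')}4,\qquad d\,\psi(r/d)+\log2\le\sqrt{3/p'}\;d\,\varphi(x')+\log2\le\frac{d\,\varphi(x')}8.$$
Proposition 2 gives $V(T)^2\gtrsim d\,\varphi(x')\gtrsim d\,\psi(x)$. This completes the proof of Theorem 1. $\square$

## 6 Results and Discussion

**Polynomial budgets.** The Bayesian regret of an algorithm is $\mathcal{BR}(T)=\sum_{t\le T}\mathbb E[\max f-f(\pi_t)]$.

**Corollary 1.** *Fix an integer $k\ge1$ and let $L\le d^2$. Then $V(d^k)$ is at most $C_k$ times the expected value of PROBE. If $d\to\infty$ and $ld^2\to\infty$, then every algorithm satisfies*
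$$\mathcal{BR}(T)\ge(1-o(1))\,T\sqrt{2d\log\beta}\qquad\text{for all }T\le d^k.$$

**Proof.** At budget $d^k$ we have $p\le C_k$ and $\log T\le kd\,\psi(1/d)$. Hence $\Psi\le C_kd\,\psi(m/d)$, and Proposition 1 gives the first claim. In particular, $V(d^k)\le C_k\sqrt d$. For the second claim, $\beta\to\infty$, so $V(d^k)=o(\mathrm{OPT})$ by Theorem 1(c). Each $\pi_t$ is the output of an algorithm with fewer than $d^k$ evaluations, so $\mathbb Ef(\pi_t)\le V(d^k)$. $\square$

To first order, this is the regret of evaluating one fixed permutation forever. Within our range of length scales, a polynomial budget reaches a constant fraction of $\mathrm{OPT}$ as $d\to\infty$ if and only if $l=O(d^{-2})$.

**BO vs. random search.** The best of $n$ random evaluations has mean at most $\sqrt{2\log n}$. In the range of the next result, random search therefore needs at least $T^{L-o(1)}$ evaluations to match $T$ optimal ones.

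**Corollary 2.** *Let $l>0$ be fixed. If $\log T/\log d\to\infty$ and $\log T/d\to0$, then*
$$V(T)=(1+o(1))\sqrt{\frac{2\log T}{1-e^{-2l}}}.$$

**Proof.** Here $Q\sim d/\log T\to\infty$ and $\log(1/y)\sim\log Q$. So $\Psi\sim pL\log Q=L\log T=o(d)$, and Theorem 1(b) applies. $\square$

**The cost of a fixed fraction of the optimum.**

**Corollary 3.** *Fix $0<a\le1$ and $0<b<2$. Let $T=\lfloor\exp(d^a)\rfloor$ and $L=d^b$. As $d\to\infty$,*
$$\Big(\frac{V(T)}{\mathrm{OPT}}\Big)^2\longrightarrow\begin{cases}\max\{0,\ a+b-1\},&b\le1,\\[2pt] \min\{1,\ a/(2-b)\},&b\ge1.\end{cases}$$

**Proof.** We have $y=d^{\,a+\min\{b,1\}-1+o(1)}$ and $\beta=d^{\min\{1,2-b\}}$. If $a+\min\{b,1\}>1$, apply parts (b) and (c) of Theorem 1. Otherwise $\Psi=O(d)$, and parts (a) and (c) give the limit zero. $\square$

For example, when $L=d$, reaching half of the expected optimum takes $\exp(d^{1/4+o(1)})$ evaluations.

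**Thompson sampling.** Thompson sampling draws $\pi_t$ from the posterior law of the maximizer $\pi^*$. Under the Mallows prior it can miss the entire gain over random search.

**Theorem 2.** *Let $d\to\infty$, with $L\le d\le T$ and $\log T=d^{o(1)}$. Exact Thompson sampling satisfies $\mathbb E\max_{t\le T}f(\pi_t)\le(1+o(1))\sqrt{2\log T}$.*

**Proof.** Take $\varepsilon=1/T$ and $\alpha=1$, so that $\Lambda=d^{o(1)}$. Bound (5.4) with $z=\max\{1/L,\Lambda/d\}$ gives $\log N(1/T)=o(d\log d)$. Also $\mathrm{OPT}\sim\sqrt{2d\log d}$, because $\beta=d$.

Let $A_t=\{\pi:\|P_t\Phi(\pi)\|\ge1/T\}$, which is determined before the $t$th value is observed. Let $E_t$ be the event $\sum_{s\le t}\xi_s^2\le T^2$. Then $\Pr[E_T^c]\le e^{-cT^2}$. On $E_{t-1}$, every $\pi\notin A_{t-1}$ has $|\mu_{t-1}(\pi)|\le1$ by Cauchy–Schwarz, and its posterior variance is at most one. Apply a Gaussian tail bound to each permutation at the time it enters $A_t$. This gives
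$$\Pr\Big[E_T\text{ and }\max_{A_T}f\ge\tfrac12\mathrm{OPT}\Big]\le N(1/T)\,e^{-(\mathrm{OPT}/2-1)^2/2}.$$
Gaussian concentration gives $\Pr[\max f<\mathrm{OPT}/2]\le e^{-\mathrm{OPT}^2/8}$. Hence $\Pr[\pi^*\in A_T]\le e^{-cd\log d}$.

Averaging over its internal randomness, Thompson sampling has $\Pr[\pi_t\in A_{t-1}]=\Pr[\pi^*\in A_{t-1}]$. So, outside an event of probability $(T+1)e^{-cd\log d}$, we have $f(\pi_t)\le1+|\xi_t|$ for all $t$. The exceptional event contributes $o(1)$ by Cauchy–Schwarz, since $\mathbb E(\max f)^2=O(d\log d)$. Finally, $\mathbb E\max_t|\xi_t|\le\sqrt{2\log(2T)}$. $\square$

At $L=d$ and any polynomial budget, Thompson sampling thus reaches $O(\sqrt{\log d})$, whereas PROBE reaches order $\sqrt d$.

## 7 Conclusions

We determined the order of the best value achievable under the Mallows prior with noise-free evaluations, for all $T\ge d$ and $L\le d^2$. We also found the leading constant for superpolynomial budgets up to $e^d$, outside the window $V(T)\asymp\sqrt d$. The upper bounds apply to every acquisition rule, including that of BOPS-H.

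We have not shown whether expected improvement attains these values. Budgets below $d$ remain open. So does the leading constant for polynomial budgets, inside the window, and for general budgets above $e^d$.
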